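# Debiasing Sketched Ridge Regression at the Critical Sketch Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many i.i.d. rows are needed to debias sketched ridge regression when their distribution is unknown and is only assumed to have equivalent moments. The answer is a number $s_*$, the operator norm of the squared leverage kernel, which can be smaller than the effective dimension. For every sketch size $s\ge(1+\eta)s_*$, a tuning-free estimator obtained from one convex log-determinant program has bias $O(s^{-1+\varepsilon})$, uniformly in the dimension. We compute its mean squared error to leading order. When the effective dimension is $O(s)$, we prove that the estimator is asymptotically normal and that no estimator with negligible bias has smaller asymptotic variance. In the same regime, if $s\le s_*$, negligible bias and variance $O(1/s)$ are incompatible for some response. The results also cover misspecified random-design regression in proportional dimension.

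## 1 Introduction

Sketching replaces the ridge problem $\min_x\|Ax-b\|^2+\gamma\|x\|^2$, with $A\in\mathbb R^{n\times r}$, by the same problem for $(SA,Sb)$, where $S$ has $s$ random rows. The sketched solution is biased, and averaging independent copies does not reduce the bias.

Liu and Schäfer (2026) treat this as a functional estimation problem. By combining $m$ sketched solutions, they reduce the bias to order $(r/s)^{(m+1)/2}$. They leave open both risk bounds for non-Gaussian sketches and matching lower bounds. We study the question behind these two: how small can a sketch be if its bias is to be removed, and how much variance must be paid?

### 1.1 Motivation

The cheapest useful sketches have size proportional to the dimension. There, a fixed power of $r/s$ is a constant, while each coordinate of the solution fluctuates on the scale $s^{-1/2}$. Corrections of fixed order therefore leave the bias dominant.

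For Gaussian sketches one can instead rescale the penalty, because all rows have nearly the same leverage. Rows sampled from heterogeneous data do not have this property, and their bias depends on the direction. We give each row its own weight and compute the weights from the sketch alone. Some weights may be negative, which lets the method work below the effective dimension.

### 1.2 Related work

The methods of Liu and Schäfer build on Koltchinskii and Zhilova (2021) and Koltchinskii (2025). Scalar corrections were developed for determinantal sketches by Dereziński et al. (2020). Dereziński et al. (2021) obtained inversion bias $O(\sqrt r/s)$ for sketches with independent sub-Gaussian entries and for LESS embeddings.

Romanov et al. (2024) choose the penalty from the sketch. In our notation, they use equal weights and impose $\operatorname{tr}C=s$, where we impose $C_{ii}=1$ for every $i$. They obtain bias of roughly $s^{-1/2}$ for i.i.d. entries, above the effective dimension. Negative penalties for such sketches appear in LeJeune et al. (2022); see also arXiv:2612.31865.

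The closest correction for row sampling is that of Niu et al. (2025, 2026). They reweight each row using its leverage score in the full matrix. They need no moment assumption, but their bias bound is of order $(r/s)^{3/2}$ up to logarithms, with the effective dimension replacing $r$ for ridge regression.

In statistics, Chang and Kuchibhotla (2026) prove root-$s$ normality for misspecified regression when $r\log^2s=o(s)$, using only four moments. We assume more moments and reach the exact proportional threshold. Chen et al. (2024) and Lu (2026) study proportional dimension within generalized linear and linear models.

Several ingredients have earlier sources. The log-determinant program is the barrier problem for correlation matrices, related to the relaxation of Wainwright and Jordan (2006). Its leave-one-out interpretation resembles the adaptive TAP equations of Opper and Winther (2001). Our stability proof draws on rank-one barrier arguments (Batson et al., 2012; Srivastava and Vershynin, 2013) and on random characteristics (von Soosten and Warzel, 2019). The lower bound is of Bhattacharyya (1946) type, and uses higher-order influence functions in the sense of Robins et al. (2008).

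### 1.3 Notation

**Matrices and vectors.** The norm $\|\cdot\|$ is Euclidean for vectors, the operator norm for operators, and the $L_2$ norm for functions. We write $\|\cdot\|_F$ and $\|\cdot\|_{S_p}$ for the Hilbert–Schmidt and Schatten norms, and $\|x\|_H^2=x^\top Hx$. Entrywise products and powers are $Y\circ Y'$ and $Y^{\circ k}$.

**Asymptotic notation.** Constants in $\lesssim$ and $O(\cdot)$ may depend on $\varepsilon$, $\eta$, $D$, the sequence $(\kappa_p)$ below, and the moment being estimated. They never depend on $n$, $r$, $s$ or $\gamma$.

### 1.4 Outline and contributions

1. Section 2 defines the critical sketch size $s_*$.
2. Section 3 constructs the estimator and gives its bias and risk for $s\ge(1+\eta)s_*$.
3. Section 4 shows that the variance and the threshold are optimal among estimators with negligible bias.

All proofs are in the appendices.

## 2 The Critical Sketch Size

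### 2.1 Sketched ridge regression

Let $S$ have i.i.d. rows and $\mathbb E S^\top S=I$. The rows $(z_i,y_i)$ of $\sqrt s\,(SA,Sb)$ are i.i.d. with some law $\mu$. For $\gamma>0$, put
$$\Sigma=\mathbb E zz^\top=A^\top A,\qquad H=\Sigma+\gamma I,\qquad x^*=H^{-1}\mathbb E[zy].$$
Only $\mu$ matters below. The results therefore apply to any i.i.d. regression data, without a linear model for $y$.

**Assumption 1.** For every $p\ge2$ and every linear function $h$ of $(z,y)$, we have $\|h\|_{L_p}\le\kappa_p\|h\|_{L_2}$.

**Assumption 2.** $\|\Sigma\|\le s^D\gamma$ for a constant $D$.

Assumption 1 holds for sub-Gaussian rows. It requires neither independent coordinates nor concentration of quadratic forms. It excludes very spiky rows, such as rows sampled from an identity matrix, where a sketch of size $O(r)$ misses a constant fraction of the coordinates.

Assumption 2 is used only to control rare events and the running time. It permits a polynomially small $\gamma$, so it also covers least squares with a polynomially bounded condition number.

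### 2.2 The squared leverage kernel

Let $\mathcal K$ be the positive semidefinite integral operator on $L_2(\mu)$ with kernel $(z^\top H^{-1}z')^2/s$. Define
$$s_*=s\|\mathcal K\|=\sup_{\|Y\|_F=1}\mathbb E\big(z^\top H^{-1/2}YH^{-1/2}z\big)^2 .$$
Write $d_k=\operatorname{tr}[(\Sigma H^{-1})^k]$, so that $d_1$ is the usual effective dimension. Testing $\mathcal K$ on constants, and bounding its Hilbert–Schmidt norm, gives
$$d_2\le s_*\le\kappa_4^4d_2,\qquad d_2\le d_1\le r.$$

For a Gaussian sketch, $d_2\le s_*\le d_2+2$. For example, $\Sigma=\gamma I$ gives $s_*\approx r/4$ and $d_1=r/2$. For sampling with probabilities $p_i$, $s_*$ is the operator norm of the matrix with entries $(AH^{-1}A^\top)_{ij}^2/\sqrt{p_ip_j}$.

For a direction $v\in\mathbb R^r$, define the functions
$$f=z^\top H^{-1}v,\qquad g=y-z^\top x^*.$$
Then $\|f\|\le\|v\|_{H^{-1}}$ and $\|g\|=\|b-Ax^*\|$. Put
$$V_k=\operatorname{Var}(fg)+\sum_{j=1}^{k-1}\Big(\langle f^2,\mathcal K^jg^2\rangle+\langle fg,\mathcal K^j(fg)\rangle\Big).$$
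The first term is the classical sandwich variance. If $s>s_*$, then $V_k$ increases to
$$V=\operatorname{Var}(fg)+\langle f^2,\bar{\mathcal K}g^2\rangle+\langle fg,\bar{\mathcal K}(fg)\rangle,\qquad \bar{\mathcal K}=\mathcal K(I-\mathcal K)^{-1}.$$

## 3 Bias Reduction via Log-Determinant Reweighting

Let $G=\gamma^{-1}(SA)(SA)^\top$, and solve
$$\hat u=\arg\min_u\Big\{\sum_{i=1}^su_i-\log\det(G+\operatorname{diag}u)\Big\}\tag{1}$$
over all $u$ for which the matrix is positive definite. The objective is strictly convex and coercive on this domain, so $\hat u$ exists and is unique. Optimality says that
$$C=(G+\operatorname{diag}\hat u)^{-1}\quad\text{has unit diagonal.}$$
Our estimator is
$$\hat x=\gamma^{-1}(SA)^\top\Omega\,Sb,\qquad \Omega=C+CMC,\qquad M=C^{\circ3}-I.\tag{2}$$

The idea is as follows. For general $u$, the vector $\gamma^{-1}(SA)^\top C\,Sb$ solves the ridge normal equations with row weights $1/u_i$. It equals
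$$\frac1{\gamma s}\sum_iC_{ii}\,z_i\big(y_i-z_i^\top x^{(i)}\big),$$
where $x^{(i)}$ is the fit without row $i$. If $C_{ii}=1$, this is a leave-one-out version of the identity $\gamma x^*=\mathbb E[z(y-z^\top x^*)]$. The weights of the other rows still depend on row $i$, and the term $CMC$ cancels the leading effect of that dependence.

**Theorem 3.1.** Suppose Assumptions 1 and 2 hold and $s\ge(1+\eta)s_*$ for some $\eta>0$. For every $\varepsilon>0$ and every $v$,
$$|v^\top(\mathbb E\hat x-x^*)|\lesssim s^{-1+\varepsilon}\|f\|\|g\|.$$
In particular, $\|\mathbb E\hat x-x^*\|_H\lesssim s^{-1+\varepsilon}\|b-Ax^*\|$.

The next result gives the price in variance, including its leading constant.

**Theorem 3.2.** Under the same assumptions, $V\lesssim\|f\|^2\|g\|^2$ and
$$\Big|s\,\mathbb E\big(v^\top(\hat x-x^*)\big)^2-V\Big|\lesssim s^{-1/2+\varepsilon}\|f\|^2\|g\|^2.$$
Moreover, $\|v^\top(\hat x-x^*)\|_{L_p}\lesssim s^{-1/2+\varepsilon}\|f\|\|g\|$ for every finite $p$.

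The Hessian sketch is a special case. For the response $b=Aw/\gamma$, we have $x^*=w/\gamma-H^{-1}w$ and $g=z^\top H^{-1}w$. Theorem 3.1 then gives the following.

**Corollary 3.3.** Under the same assumptions, $\hat R=\gamma^{-1}I-\gamma^{-2}(SA)^\top\Omega\,SA$ satisfies
$$\|H^{1/2}(\mathbb E\hat R)H^{1/2}-I\|\lesssim s^{-1+\varepsilon}.$$

With high probability, (1) can be solved to inverse-polynomial accuracy in $O(s^2r+s^{3+\varepsilon})$ arithmetic operations (Appendix C). For $s\lesssim r$, this is within a factor $s^\varepsilon$ of one direct sketched solve.

## 4 A Matching Lower Bound

Let $\mathcal N_\rho$ be the set of laws $\mu'$ with $|d\mu'/d\mu-1|\le\rho$, and let $F(\mu')=v^\top x^*(\mu')$. We consider arbitrary estimators based on $s$ i.i.d. rows, and require small bias throughout $\mathcal N_\rho$. This models an unknown row distribution. It does not cover procedures designed only for a parametric family. The quantities $f$, $g$ and $V_k$ are evaluated at $\mu$.

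**Theorem 4.1.** Suppose Assumption 1 holds and $d_1\le Ds$. Fix $k\ge1$ and $\rho,\varepsilon\in(0,1)$. There are $\delta>0$ and $s_0$, depending only on these parameters, $D$ and $(\kappa_p)$, such that for $s\ge s_0$ and every estimator $\hat F$,
$$\sup_{\mu'\in\mathcal N_\rho}|\mathbb E_{\mu'}\hat F-F(\mu')|\le\frac{\delta\|f\|\|g\|}{\sqrt s}
\quad\Longrightarrow\quad
s\operatorname{Var}_\mu\hat F\ge V_k-\varepsilon\|f\|^2\|g\|^2 .$$

For a sequence of problems with $s\to\infty$, say that an estimator has *negligible bias* if the supremum above is $o(\|f\|\|g\|/\sqrt s)$ for some fixed $\rho>0$.

**Corollary 4.2.** Consider a sequence of problems satisfying Assumptions 1 and 2 and $d_1\le Ds$, with fixed constants.

1. If $s\ge(1+\eta)s_*$, then $v^\top\hat x$ has negligible bias, and has the smallest asymptotic variance among such estimators. If also $V\gtrsim\|f\|^2\|g\|^2>0$, then $\sqrt{s/V}\,v^\top(\hat x-x^*)\Rightarrow N(0,1)$.
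2. If $s\le s_*$, there are a direction $v$ and a response linear in $z$ for which every estimator with negligible bias has $s\operatorname{Var}\hat F/(\|f\|\|g\|)^2\to\infty$.

Thus $s_*$ is the threshold for each individual row distribution in this class.

## 5 Conclusions and Open Questions

One convex reweighting debiases ridge regression down to the critical sketch size, with optimal variance in proportional dimension. It would be useful to know whether four moments suffice, and whether further corrections in $C$ give bias $s^{-k}$ for every $k$. Our lower bound concerns estimators with negligible bias. We have not determined the minimax error of biased estimators below $s_*$.

## A Organization of the Appendices

Appendix B gives notation and deterministic identities. Appendix C proves that the solution of (1) is stable above $s_*$. Appendix D derives the bias and risk from a leave-one-out expansion. Appendix E proves the lower bound.

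## B Additional Notation and Tools

### B.1 Coordinates and inequalities

Let $\mathcal V\subset L_2(\mu)$ be the space of linear functions of $(z,y)$. Let $\phi$ be the vector of values of an orthonormal basis, so that $\mathbb E\phi\phi^\top=I$. We identify $h\in\mathcal V$ with its coefficient vector, so $h(\phi)=h^\top\phi$. Write $z=B^\top\phi$ and $K=BH^{-1}B^\top$. Then
$$\|K\|<1,\qquad \operatorname{tr}K=d_1,\qquad\|K\|_F^2=d_2,\qquad (I-K)^{-1}=I+BB^\top/\gamma .$$
Also $f=BH^{-1}v$ and $g=(I-K)y$. Put $\Delta_i=\phi_i\phi_i^\top-I$. By homogeneity, we take $\|f\|=\|g\|=1$.

We write $Y\prec\zeta$, or $Y=O_\prec(\zeta)$, if $\mathbb P(\|Y\|>s^\varepsilon\zeta)\lesssim_{\varepsilon,k}s^{-k}$ for all $\varepsilon,k>0$. An event holds *with high probability* if its complement has probability $O_k(s^{-k})$ for every $k$. These bounds are uniform over indices and over deterministic unit vectors $f,g\in\mathcal V$.

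The relation $\prec$ is preserved by finite products and by polynomially large sums and maxima. Suppose $\zeta$ is a power of $s$ and each moment of $Y$ is polynomially bounded. Then $Y\prec\zeta$ implies $\|Y\|_{L_p}\lesssim s^\varepsilon\zeta$, and the same holds for conditional expectations of $Y$.

For deterministic $Y$ and an independent copy $\phi'$, Assumption 1 and Minkowski's inequality give
$$\big\|\,\|Y\phi\|\,\big\|_{L_p}\le\kappa_p\|Y\|_F,\qquad\|\phi^\top Y\phi'\|_{L_p}\le\kappa_p^2\|Y\|_F.\tag{3}$$

Let $\mathcal K[Y,Y']$ be the operator with kernel $(\phi^\top Y\phi')(\phi^\top Y'\phi')/s$, and put $\mathcal K[Y]=\mathcal K[Y,Y]$. These operators act on the finite-dimensional space of quadratic forms, and $\mathcal K=\mathcal K[K]$. For symmetric $Y$ and $Y'$, we have $s\langle1,\mathcal K[Y]1\rangle=\|Y\|_F^2$ and
$$\|\mathcal K[Y,Y']\|_F\le\frac{\kappa_4^4}s\|Y\|_F\|Y'\|_F,\qquad\|\mathcal K[Y,qq^\top]\|_{S_p}\le\frac{\kappa_4^4}s\|Y\|_{S_p}\|q\|^2.\tag{4}$$
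The first bound follows from (3). The second holds because multiplication by $q$ maps $\mathcal V$ to $L_2$ with norm at most $\kappa_4^2\|q\|$. Moreover, $0\preceq Y\preceq Y'$ implies $Y\otimes Y\preceq Y'\otimes Y'$, and hence $\mathcal K[Y]\preceq\mathcal K[Y']$.

We use that $\|Y\circ Y'\|$ and $\|Y\circ Y'\|_{\infty\to\infty}$ are both at most $\|Y\|\|Y'\|$, and that $\|Y\circ cc^\top\|\le\|Y\|\|c\|_\infty^2$.

Finally, put $|||Y|||_p=(\mathbb E\|Y\|_{S_p}^p)^{1/p}$. For symmetric matrix martingale differences $Z_t$ and $p\ge2$, Junge and Xu (2003) prove, with a dimension-free constant, that
$$|||\textstyle\sum_t Z_t|||_p^2\lesssim_p|||\sum_t\mathbb E_{t-1}Z_t^2|||_{p/2}+\big(\sum_t|||Z_t|||_p^p\big)^{2/p}.\tag{5}$$
In particular, the left side is $\lesssim_p\sum_t|||Z_t|||_p^2$.

### B.2 Update formulas

A *configuration* consists of an index set $\mathcal I\subset[s]$, a vector $u\in\mathbb R^{\mathcal I}$, and a number $\theta\in[0,1]$. Let $\Phi$ have rows $\phi_i^\top/\sqrt s$ for $i\in\mathcal I$, and let $R=(I-\theta K)^{-1}$. The configuration is *admissible* if $\operatorname{diag}u+\Phi KR\Phi^\top$ is positive definite. In that case, let $C$ be its inverse and put
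$$\Psi=C\Phi R,\qquad T=R\Phi^\top C\Phi R-\theta R,\qquad P=I-KT,\qquad Q=PK,$$
$$\mathcal G=\begin{pmatrix}C&\Psi\\\Psi^\top&T\end{pmatrix},\qquad\mathcal E=(-K\Psi^\top,\ P).$$
Missing indices are padded with zeros when necessary. The matrix $Q$ is symmetric. The parameter $\theta$ is the fraction of the population covariance that has been removed. For $\theta=1$ and $\mathcal I=[s]$, we have $\Phi KR\Phi^\top=G$.

**Lemma B.1.** The following operations preserve admissibility.

(a) Replace $u$ by $u+\delta$, where $\|\delta\|_\infty\|C\|<1$. With $D_\delta=\operatorname{diag}\delta$, the new matrices are
$$\tilde{\mathcal G}=\mathcal G(I+D_\delta\mathcal G)^{-1},\qquad\tilde\Psi=(I+CD_\delta)^{-1}\Psi,\qquad\tilde T=T-\Psi^\top D_\delta\tilde\Psi.$$

(b) Increase $\theta$ by $1/s$, where $\|Q\|<s$. Then
$$\tilde Q=(I-Q/s)^{-1}Q,\qquad\tilde{\mathcal E}=(I-Q/s)^{-1}\mathcal E,\qquad\tilde{\mathcal G}=\mathcal G-\tfrac1s\tilde{\mathcal E}^\top(I-Q/s)\tilde{\mathcal E}.$$

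(c) Add an index $i$ with $u_i=1-\phi_i^\top Q\phi_i/s$. This is the only choice giving $C_{ii}=1$. With $w=e_i+\mathcal E^\top\phi_i/\sqrt s$, the new matrices are $\mathcal G+ww^\top$ and $\mathcal E-Q\phi_iw^\top/\sqrt s$.

*Proof.* Part (a) is the resolvent identity for $C$.

For (b), the matrix $KR$ increases with $\theta$, so admissibility persists. From $\partial_\theta R=KR^2$ we get
$$\partial_\theta C=-\Psi K^2\Psi^\top,\qquad\partial_\theta\Psi=\Psi KP,\qquad\partial_\theta T=-P^\top P.$$
Thus $\partial_\theta\mathcal G=-\mathcal E^\top\mathcal E$, $\partial_\theta\mathcal E=Q\mathcal E$ and $\partial_\theta Q=Q^2$. Integrating gives the formulas.

For (c), the Schur complement of the old block is $u_i+\phi_i^\top Q\phi_i/s=1$. Block inversion adds to $C$ the outer square of $e_i-\Psi K\phi_i/\sqrt s$. The enlarged matrix $R\Phi^\top$ maps this vector to $P^\top\phi_i/\sqrt s$. ∎

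An admissible configuration is *balanced* if $\theta=1$ and $C_{ii}=1$ on $\mathcal I$. As in (1), each index set has exactly one balanced configuration. Write $\Lambda=(C^{\circ2})^{-1}$.

**Lemma B.2.** Consider an admissible configuration with $\theta=1$. Suppose that, for some $\ell\ge1$,
$$\|C\|\le\ell,\qquad\|\Lambda\|_{\infty\to\infty}\le\ell,\qquad\zeta:=\max_i|C_{ii}-1|\le\ell^{-5}/24.$$
Then the balanced weights are within $2\ell\zeta$ of $u$ in sup norm.

*Proof.* On the box $\|\delta\|_\infty\le2\ell\zeta$, we have $\|C(u+\delta)\|\le2\ell$ and $\|C(u+\delta)-C\|\le4\ell^3\zeta$. Consider
$$\delta\mapsto\delta+\Lambda\big(\operatorname{diag}C(u+\delta)-\mathbf 1\big).$$
Its Jacobian is $\Lambda(C^{\circ2}-C(u+\delta)^{\circ2})$, whose $\infty\to\infty$ norm is at most $12\ell^5\zeta\le1/2$. Its value at zero has sup norm at most $\ell\zeta$. It is therefore a contraction of the box, and its fixed point is balanced. ∎

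## C Stability of the Balanced Weights

Multiplying the rows by independent random signs changes neither $\hat x$, $s_*$ nor $V$. In Appendices C and D we may therefore assume $\mathbb E\phi=0$. We also take $s$ large, since bounded $s$ is absorbed in the constants.

To avoid dependence on $\dim\mathcal V$, let $J=(K,f,g)$ and set
$$W=(I\oplus J)^\top\mathcal G(I\oplus J),\qquad X=\mathcal E(I\oplus J)=(-K\Psi^\top,\ Q,\ Pf,\ Pg).$$
The matrix $X$ equals $(0,J)$ minus a block row of $W$. When $s\ge s_*$, we have $\|J\|\le2$ and $\|J\|_F^2\le s+2$.

**Proposition C.1.** Suppose Assumption 1 holds and $s\ge(1+\eta)s_*$. If $|\mathcal I|\ge s-2$, the balanced configuration satisfies:

- **(R1)** $W\prec1$, and hence $X\prec1$.
- **(R2)** $C_{jl}-\mathbf 1_{j=l}$, $(\Psi f)_j$, $(\Psi g)_j$ and $f^\top Tg$ are $O_\prec(s^{-1/2})$ for $j,l\in\mathcal I$.
- **(R3)** $\Lambda\prec1$.
- **(R4)** $\mathcal K[Q]-\bar{\mathcal K}\prec s^{-1/2}$, and hence $\|Q\|_F\prec\sqrt s$.

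If one such index set is obtained from another by deleting an index, their common weights differ by $O_\prec(1/s)$ in sup norm.

*Proof.* We first construct an almost balanced configuration. Start from $\mathcal I=\emptyset$ and $\theta=0$, so that $W_0=0$. At step $t$, apply Lemma B.1(b), and then add row $t$ by Lemma B.1(c). Tildes denote values between these two operations, and matrices without a time index refer to time $t-1$. With
$$\xi_t=\tilde X^\top\phi_t/\sqrt s,\qquad q_t=\tilde Q\phi_t/\sqrt s,$$
the updates are
$$W_t=W+(e_t+\xi_t)(e_t+\xi_t)^\top-\mathbb E_{t-1}\xi_t\xi_t^\top+s^{-2}\tilde X^\top Q\tilde X,\tag{6}$$
$$X_t=\tilde X-q_t(e_t+\xi_t)^\top,\qquad Q_t=\tilde Q-q_tq_t^\top.\tag{7}$$
Stop at the first time $\nu$ at which $\|X_\nu\|_F^2>a_0s$ or $\nu=s$. The constant $a_0$ is chosen in Step 3. Before stopping, $\|Q\|\le\sqrt{a_0s}\le s/2$, so the updates are defined. All increments after $\nu$ are set to zero.

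*Step 1: norms and entries.* The martingale part of (6) is
$$Z_t=\xi_t\xi_t^\top-\mathbb E_{t-1}\xi_t\xi_t^\top+e_t\xi_t^\top+\xi_te_t^\top.$$
Since $\|\tilde X\|_F^2\lesssim s$, (3) and Cauchy–Schwarz give
$$|||Z_t|||_p\lesssim1,\qquad\mathbb E_{t-1}Z_t^2\preceq O(1)\,\big(s^{-1}X^\top X+e_te_t^\top\big).$$
The last term of (6) has Schatten norm $O(\|X\|_{S_p}/s)$. Also $\|X\|_{S_p}\lesssim s^{1/p}+\|W\|_{S_p}$. Thus (5) yields
$$|||W_t|||_p^2\lesssim s^{2/p}+\frac1s\sum_{j<t}|||W_j|||_p^2 .$$
By Gronwall's inequality, $|||W_t|||_p\lesssim s^{1/p}$ for every $p$. Hence $W_t\prec1$ and $X_t\prec1$.

Each fixed coordinate of $\xi_t$ is now $O_\prec(s^{-1/2})$. A fixed entry of $Z_t$ is therefore $O_\prec(1/s)$, except at two times at most, when it is $O_\prec(s^{-1/2})$. By (5), each entry of $W_t-\sum_{j\le t\wedge\nu}e_je_j^\top$ is $O_\prec(s^{-1/2})$.

*Step 2: a Riccati equation.* By (7),
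$$\mathcal K[Q_t]=\mathcal K[\tilde Q]-2\mathcal K[\tilde Q,q_tq_t^\top]+\mathcal K[q_tq_t^\top].$$
Since $Q=\tilde Q-Q\tilde Q/s$, (4) gives
$$\mathcal K[Q]=\mathcal K[\tilde Q]-2\mathcal K[\tilde Q,\tilde Q^2/s]+O_\prec(s^{-2}).$$
Here $\tilde Q^2/s=\mathbb E_{t-1}q_tq_t^\top$. Comparing kernels shows that $\mathbb E_{t-1}\mathcal K[q_tq_t^\top]=\mathcal K[\tilde Q]^2/s$. Consequently,
$$\mathbb E_{t-1}\mathcal K[Q_t]=\mathcal K[Q]+\mathcal K[Q]^2/s+O_\prec(s^{-2}).$$
By (4), the martingale increments have $S_p$ norm $O_\prec(s^{-1+1/p})$. Applying (5) with arbitrarily large $p$ gives
$$\mathcal K[Q_t]=\mathcal K+\frac1s\sum_{j<t}\mathcal K[Q_j]^2+O_\prec(s^{-1/2}),\qquad t\le\nu.$$

The operators $\mathcal K(I-t\mathcal K/s)^{-1}$ satisfy the same recursion up to $O(1/s)$. They have norm at most $1/\eta$ for $t\le s$. This is where the sharp condition on $s$ enters. Since $\|\mathcal K[Q_j]\|\le\kappa_4^4a_0$ for $j<\nu$, Gronwall's inequality gives
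$$\mathcal K[Q_t]-\mathcal K(I-t\mathcal K/s)^{-1}\prec s^{-1/2},\qquad t\le\nu.\tag{8}$$
In particular, with high probability $\|\tilde Q\|_F^2\le(1+1/\eta)s$ at every step.

*Step 3: the process does not stop early.* Let $Y_t$ be either the block $P_tJ$, which starts from $J$ at time zero, or the column $X_te_i$, which starts from $-q_i$ at time $i$. At later times,
$$\|Y_t\|_F^2=\|\tilde Y\|_F^2-\frac2s\phi_t^\top\tilde Y\tilde Y^\top\tilde Q\phi_t+\frac1s\|q_t\|^2\|\tilde Y^\top\phi_t\|^2 .$$
Write this as $(1+\omega_t)\|Y\|_F^2$, with $\omega_t=0$ if $Y=0$. Then $\omega_t\prec1/s$. Since $Y=(I-Q/s)\tilde Y$, the conditional mean of the first two terms is $(1+O_\prec(s^{-2}))\|Y\|_F^2$. Hence
$$\mathbb E_{t-1}\omega_t\le\kappa_4^4\|\tilde Q\|_F^2/s^2+O_\prec(s^{-2}).$$
The martingale part of $\sum\omega_t$ is $O_\prec(s^{-1/2})$. With high probability, each $\|Y_t\|_F^2$ is therefore at most $a_1$ times its starting value, where $a_1=\exp(1+\kappa_4^4(1+1/\eta))$.

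Similarly, $\sum_i(\|q_i\|^2+\|q_i\|^4)$ differs from the sum of its conditional means by $O_\prec(\sqrt s)$. With high probability it is at most $a_2s$, where $a_2$ depends only on $\eta$ and $\kappa_4$. Thus
$$\|X_t\|_F^2\le a_1(2+a_2)s,\qquad\sum_{i\le s}\|X_te_i\|^4\le a_1^2a_2s,\qquad t\le\nu.\tag{9}$$
Choose $a_0>a_1(2+a_2)$. Then $\nu=s$ with high probability, and the final configuration satisfies (R1), (R2) and (R4).

*Step 4: invertibility of $C^{\circ2}$.* Let $c_t$ be the first block of $\xi_t$. It is supported on indices below $t$, and $\|c_t\|_\infty\prec s^{-1/2}$. Also $\mathbb E_{t-1}c_tc_t^\top\prec1/s$. Squaring the first block of (6) entrywise gives
$$C_t^{\circ2}=C^{\circ2}+(e_t+c_t^{\circ2})(e_t+c_t^{\circ2})^\top+2C\circ(c_tc_t^\top-\mathbb E_{t-1}c_tc_t^\top)+O_\prec(s^{-2}).$$
The third term is an $s\times s$ martingale difference of norm $O_\prec(1/s)$. Let $\Gamma$ be the strictly upper triangular matrix with columns $c_t^{\circ2}$. By (5),
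$$C_s^{\circ2}=(I+\Gamma)(I+\Gamma)^\top+O_\prec(s^{-1/2}).$$

Each $\|\Gamma e_t\|^2$ is $O_\prec(1/s)$. By (3) and (9), its conditional mean is $O(1/s)$ with high probability. Hence $\|\Gamma\|_F=O(1)$ with high probability. If $x'=(I+\Gamma)^\top x$, then
$$x_t^2\le2x_t'^2+2\|\Gamma e_t\|^2\sum_{i<t}x_i^2 .$$
Iterating gives $\|x\|^2\le2e^{2\|\Gamma\|_F^2}\|x'\|^2$. This proves (R3) for the final configuration.

*Step 5: balancing and deleting rows.* By (R2), the rows of $N=C^{\circ2}-I$ have Euclidean norm $O_\prec(s^{-1/2})$. Since $\Lambda=I-N\Lambda$, (R3) gives $\|\Lambda\|_{\infty\to\infty}\prec1$. By Lemma B.2, the balanced weights are within $O_\prec(s^{-1/2})$ of the constructed ones.

By Lemma B.1(a), this change moves $W$, and hence $C^{\circ2}$, by $O_\prec(s^{-1/2})$. The change in $Q$ has rank at most $s$, so its Frobenius norm is $O_\prec(1)$. Together with (4), this shows that (R1)–(R4) persist.

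Deleting index $i$ from a balanced configuration, at fixed weights, subtracts $We_ie_i^\top W$ from $W$. The remaining entries in (R2) change by $O_\prec(1/s)$. The remaining principal block of $C^{\circ2}$ changes by $O_\prec(1/s)$ in norm. The matrix $Q$ changes by $O_\prec(1)$ in Frobenius norm. So (R1)–(R4) persist again, and Lemma B.2 applies with $\zeta\prec1/s$. Applying this argument twice completes the proof. ∎

**Computation.** The critical size decreases as $\gamma$ increases, so Proposition C.1 applies to $tG$ for every fixed $t\in(0,1]$. Choose $t$ so that the off-diagonal part of $tG$ has norm at most $1/s$, and start from $u_i=1-tG_{ii}$. By (3) and Assumption 2, an inverse-polynomial $t$ suffices with high probability.

Alternate between $O(\log s)$ iterations of the contraction in Lemma B.2 and multiplication of both $t$ and $u$ by $1+s^{-\varepsilon/2}$, ending at $t=1$. The multiplication only rescales $C$, so the hypotheses of that lemma continue to hold. This uses $O(s^{\varepsilon/2}\log^2s)$ matrix inversions.

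## D Proof of Theorem 3.1 and Theorem 3.2

For a balanced configuration, put
$$\psi=\Psi g,\qquad\chi=M\psi,\qquad\tau=Tg+\Psi^\top\chi,\qquad\beta=g-K\tau,\qquad\alpha=\sqrt s(\psi+C\chi).$$
Thus $\tau=R\Phi^\top\Omega\Phi Rg-Rg$. For the functions of Section 2, $Rf=Bv/\gamma$ and $Rg=y$. When $\mathcal I=[s]$, it follows that
$$v^\top(\hat x-x^*)=f^\top\tau.$$
We estimate $f^\top\tau$ for all deterministic unit vectors $f,g$. Multiplying the formula for $\tau$ by $I-K$ gives
$$\tau=\frac1s\sum_{i\in\mathcal I}\alpha_i\phi_i-\beta.\tag{10}$$
By Proposition C.1,
$$\|N\|_F,\ \|\Lambda-I\|_F,\ \|\psi\|,\ \|\beta\|\prec1,\qquad\|M\|_F,\ \|\chi\|,\ |f^\top\tau|\prec s^{-1/2}.\tag{11}$$

All entries of $C$ have modulus at most one, and $\|R\|\le1+s^D$. Hence $f^\top\tau$, $\|\beta\|$ and $\|Q\|_F$ have polynomially bounded moments. This justifies taking expectations below. In particular, (11) proves the $L_p$ bound in Theorem 3.2.

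**Lemma D.1.** Let $i\notin\mathcal I$ and $|\mathcal I|\ge s-2$. Use primes for the balanced configuration on $\mathcal I\cup\{i\}$, and write $\phi=\phi_i$. Then
$$\alpha_i'=\beta(\phi)+O_\prec(1/s),\qquad f^\top(\tau'-\tau)\prec1/s,\qquad\beta'-\beta=-\frac{\beta(\phi)}sQ\phi+O_\prec(1/s).$$

*Proof.* Put $c=-\Psi K\phi/\sqrt s$. By independence, (3) and (R1),
$$Yc\prec\|Y\|_F/\sqrt s\quad\text{whenever $Y$ depends only on the rows in }\mathcal I.\tag{12}$$
In particular, $c\prec1$ and $\|c\|_\infty\prec s^{-1/2}$.

Let $\delta=u'_{\mathcal I}-u$, so that $\|\delta\|_\infty\prec1/s$. Use tildes for the configuration on $\mathcal I$ with weights $u+\delta$. By Lemma B.1(a), the differences $\tilde C-C$, $\tilde c-c$ and $\tilde\psi-\psi$ are $O_\prec(1/s)$. By Lemma B.1(a) and (c),
$$C'_{\mathcal{II}}=\tilde C+\tilde c\tilde c^\top,\qquad C'_{\mathcal Ii}=\tilde c,\qquad\psi'_{\mathcal I}=\tilde\psi+\psi_i'\tilde c,\qquad\psi_i'=\frac{(Pg)(\phi)}{\sqrt s}-c^\top D_\delta\tilde\psi.\tag{13}$$
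Also $\psi_i'\prec s^{-1/2}$ by (R2), and so $\psi'_{\mathcal I}-\psi\prec s^{-1/2}$.

*The new row.* Both $C$ and $C'$ have unit diagonal, and $\tilde C=C-CD_\delta C+O_\prec(s^{-2})$. Taking diagonals in (13) gives, in Euclidean norm,
$$\delta=\Lambda c^{\circ2}+O_\prec(s^{-3/2}).$$
By (11) and (12), $(\Lambda-I)\operatorname{diag}(\psi)c\prec1/s$. Since $c^{\circ2}\prec s^{-1/2}$, we obtain
$$c^\top D_\delta\tilde\psi=\sum_jc_j^3\psi_j+O_\prec(s^{-3/2}).$$
Since $c^{\circ3}\prec1/s$, the number $\chi_i'=\sum_j\tilde c_j^3\psi_j'$ has the same expansion. The two cancel:
$$\psi_i'+\chi_i'=(Pg)(\phi)/\sqrt s+O_\prec(s^{-3/2}).\tag{14}$$

*The old rows.* We claim that $\chi'_{\mathcal I}-\chi\prec s^{-3/2}$. Write
$$\chi'_{\mathcal I}-\chi=M(\psi'_{\mathcal I}-\psi)+(M'_{\mathcal{II}}-M)\psi'_{\mathcal I}+\psi_i'\tilde c^{\circ3}.$$
The last term has the required size. So does the first, by (13), because $M\prec s^{-1/2}$ and $Mc\prec1/s$.

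For the middle term, write $C'_{\mathcal{II}}=C+cc^\top+\Xi$, where $\Xi\prec1/s$. Expanding the off-diagonal cubes gives
$$M'_{\mathcal{II}}-M=3N\circ cc^\top+3N\circ\Xi+\text{a matrix with entries }O_\prec(s^{-5/2}).$$
The last two matrices have Frobenius norm $O_\prec(s^{-3/2})$. Since $N\circ cc^\top\prec1/s$, we may replace $\psi'_{\mathcal I}$ by $\psi$ in the remaining term. Finally, (12) gives
$$(N\circ cc^\top)\psi=c\circ\big(N\operatorname{diag}(\psi)c\big)\prec s^{-3/2}.$$
This proves the claim.

*Conclusion.* We have
$$\alpha_i'=\sqrt s\big(\psi_i'+\chi_i'+\tilde c^\top\chi'_{\mathcal I}\big),\qquad\beta(\phi)=(Pg)(\phi)+\sqrt s\,c^\top\chi.$$
The first assertion follows from (14) and the claim.

Lemma B.1(c) gives $\tau'=\tilde Tg+\tilde\Psi^\top\chi'_{\mathcal I}+\alpha_i'\tilde P^\top\phi/s$. Applying part (a), we obtain
$$\tau'-\tau=\frac{\alpha_i'}sP^\top\phi+\Psi^\top w,$$
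where
$$w=-D_\delta\tilde\psi+(I+D_\delta C)^{-1}\chi'_{\mathcal I}-\chi-\frac{\alpha_i'}{\sqrt s}D_\delta\tilde c\prec\frac1s .$$
Multiplying by $f^\top$ and by $-K$, and using (R1) and (R4), gives the other two assertions. ∎

### Proof of Theorem 3.1

Let $\beta_{-i}$ belong to the balanced configuration without row $i$, and put $Y_i=f^\top\Delta_i\beta_{-i}$. Lemma D.1, applied with $Kf$ in place of $f$, gives $f^\top(\beta-\beta_{-i})\prec1/s$. Substituting the first assertion of that lemma into (10) now yields
$$f^\top\tau=\frac1s\sum_{i=1}^sY_i+O_\prec(1/s).\tag{15}$$
Each $Y_i$ has mean zero given the other rows. Taking expectations proves the theorem. ∎

### Proof of Theorem 3.2

Write $\approx$ for equality up to $O(s^{-1/2+\varepsilon})$. By (11), (15) and exchangeability,
$$s\,\mathbb E(f^\top\tau)^2\approx\mathbb EY_1^2+(s-1)\mathbb EY_1Y_2.$$
Define the deterministic quadratic form $m(\phi)=\phi^\top(\mathbb E\beta\beta^\top)\phi$. Since $\beta-\beta_{-1}\prec s^{-1/2}$ and $f^\top(\beta-g)\prec s^{-1/2}$,
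$$\mathbb EY_1^2\approx\langle f^2,m\rangle-\langle f,g\rangle^2.$$

For the cross term, put $w_2=\beta_{-1}-\beta_{-12}$ and $w_1=\beta_{-2}-\beta_{-12}$. The vector $w_2$ is independent of $\phi_1$, and $w_1$ is independent of $\phi_2$. Conditional centering gives
$$\mathbb EY_1Y_2=\mathbb E\big[(f^\top\Delta_1w_2)(f^\top\Delta_2w_1)\big].$$
By Lemma D.1 and (3),
$$f^\top\Delta_1w_2=-\frac1sf(\phi_1)\,\beta_{-12}(\phi_2)\,\phi_1^\top Q_{-12}\phi_2+O_\prec(1/s),$$
and the leading term is $O_\prec(s^{-1/2})$. The same holds with the indices exchanged. Using (R4),
$$(s-1)\mathbb EY_1Y_2\approx\mathbb E\big\langle f\beta_{-12},\mathcal K[Q_{-12}](f\beta_{-12})\big\rangle\approx\mathbb E\langle f\beta,\bar{\mathcal K}(f\beta)\rangle.$$

Define a positive semidefinite matrix $\Theta_f$ by $h^\top\Theta_fh=\langle fh,\bar{\mathcal K}(fh)\rangle$. Then $\|\Theta_f\|_F\le\kappa_4^4\|\bar{\mathcal K}\|_F\lesssim1$, and so
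$$\operatorname{tr}(K\Theta_fK)\lesssim\sqrt s.\tag{16}$$
By (11), $\|\mathbb E\tau\tau^\top\|\lesssim s^{-1+\varepsilon}$. Substituting $\beta=g-K\tau$ therefore gives $\mathbb E\beta^\top\Theta_f\beta\approx g^\top\Theta_fg$. By homogeneity, for every $h\in\mathcal V$,
$$s\,\mathbb E(h^\top\tau)^2=\langle h^2,m\rangle-\langle h,g\rangle^2+h^\top\Theta_gh+O(s^{-1/2+\varepsilon}\|h\|^2).\tag{17}$$

It remains to identify $m$. For fixed $\phi$,
$$m(\phi)=g(\phi)^2-2g(\phi)\,(K\phi)^\top\mathbb E\tau+\mathbb E\big((K\phi)^\top\tau\big)^2.$$
By (15) and (3), the middle term has $L_2(\mu)$ norm $O(s^{-1/2+\varepsilon})$. Apply (17) with $h=K\phi$ to the last term. The first contribution is exactly $(\mathcal Km)(\phi)$. The others have $L_2(\mu)$ norm $O(s^{-1/2+\varepsilon})$, by (3) and by (16) for $g$. Hence, in $L_2(\mu)$,
$$m=g^2+\mathcal Km+O(s^{-1/2+\varepsilon}).$$
Since $\|\mathcal K\|\le1/(1+\eta)$, we get $m=g^2+\bar{\mathcal K}g^2+O(s^{-1/2+\varepsilon})$. Substitution in (17) gives $s\,\mathbb E(f^\top\tau)^2\approx V$.

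Finally, $V\lesssim1$ by Assumption 1 and $\|\bar{\mathcal K}\|\le1/\eta$. ∎

## E Proof of Theorem 4.1 and Corollary 4.2

Here $d_1\le Ds$, so $d_2,s_*\lesssim s$. Constants may also depend on $k$. For $j\le k$, define
$$G_j(\phi_1,\dots,\phi_j)=s^{-(j-1)/2}f^\top\Delta_1K\Delta_2\cdots K\Delta_jg,$$
$$U_j=s^{-j/2}\sum_{i_1,\dots,i_j\ \mathrm{distinct}}G_j(\phi_{i_1},\dots,\phi_{i_j}).$$
We show that small bias determines the covariance of an estimator with each $U_j$. Set $V_0=0$.

**Lemma E.1.** Every fixed mixed moment of $U_1,\dots,U_k$ agrees, up to $O(s^{-1/2})$, with that of independent centered Gaussians with variances $V_j-V_{j-1}$.

*Proof.* Put $\mathsf k(\phi,\phi')=\phi^\top K\phi'/\sqrt s$. This kernel has bounded moments by (3), and operator norm at most $s^{-1/2}$. The function $G_j$ is obtained by centering, in each argument, the path
$$G_j^0=f(\phi_1)\,\mathsf k(\phi_1,\phi_2)\cdots\mathsf k(\phi_{j-1},\phi_j)\,g(\phi_j).$$
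For $j\ge2$, every term created by centering has at least one fewer kernel factor, with powers of $K$ in place of $K$. So $G_j-G_j^0=O(s^{-1/2})$ in every $L_p$.

Expand a mixed moment according to coincidences among sample indices. An index that occurs once contributes zero. Among the other patterns, those with an index occurring at least three times contribute $O(s^{-1/2})$, by counting. Only pairings remain, and in them we may replace $G_j$ by $G_j^0$ for $j\ge2$.

Suppose two sample points are joined by exactly one kernel factor. Given the other points, the integral over these two is a bilinear form in $\mathsf k$. By Hölder's inequality, the pairing then contributes $O(s^{-1/2})$.

Otherwise every edge is doubled, so the paths coincide in pairs. For $j\ge2$, the two orientations contribute $\langle f^2,\mathcal K^{j-1}g^2\rangle$ and $\langle fg,\mathcal K^{j-1}(fg)\rangle$. For $j=1$, the contribution is $\operatorname{Var}(fg)$. This is Wick's formula with the stated variances. ∎

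**Random perturbations.** Fix $j\le k$ and $L\ge1$. Let $\sigma$ be smooth and odd, with $0\le\sigma'\le1$, $|\sigma|\le2L$, and $\sigma(x)=x$ for $|x|\le L$. Put $\xi_0=f$ and $\xi_j=g$. Let $\xi_1,\dots,\xi_{j-1}$ be independent $N(0,K/s)$ elements of $\mathcal V$. Define
$$h_l=\lambda_l\Big(\sigma(\xi_{l-1})\sigma(\xi_l)-\int\sigma(\xi_{l-1})\sigma(\xi_l)\,d\mu\Big),\qquad h=\sum_{l=1}^j\epsilon_lh_l,$$
where the $\epsilon_l$ are independent random signs. For $j\ge2$, take $\lambda_1=\lambda_j=s^{-1/4}$ and all other $\lambda_l=1$. For $j=1$, take $\lambda_1=s^{-1/2}$. Then
$$\|h_l\|_\infty\le8L^2\lambda_l,\qquad\prod_l\lambda_l=s^{-1/2}.$$

**Lemma E.2.** If $h'$ is an independent copy of $h$, then $\|\langle h,h'\rangle\|_{L_p}\lesssim_Lp/s$, uniformly for $2\le p\le s$.

*Proof.* The case $j=1$ is immediate. For $q\le4$, consider
$$I_q=\int w\prod_{l=1}^q\sigma(\zeta_l)\,d\mu,$$
where $w$ is deterministic, $|w|\lesssim_L1$, and the $\zeta_l$ are independent $N(0,K/s)$ vectors.

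The Maurey–Pisier inequality (Pisier, 1986) states that
$$\|\varphi(\zeta)-\mathbb E\varphi(\zeta)\|_{L_p}\le\frac\pi2\|\langle\nabla\varphi(\zeta),\tilde\zeta\rangle\|_{L_p}$$
for smooth Lipschitz $\varphi$, a centered Gaussian $\zeta$, and an independent copy $\tilde\zeta$. Since $I_q$ is odd in each $\zeta_l$, we may apply it successively. Conditionally on the $\zeta_l$, we are left with a $q$-linear form in independent standard Gaussian vectors. Its tensor is
$$\mathsf A=s^{-q/2}\int\tilde w\,(K^{1/2}\phi)^{\otimes q}\,d\mu,\qquad|\tilde w|\lesssim_L1.$$

By Latała (2006), such a form has $L_p$ norm $\lesssim_q\sum_{\mathcal P}p^{|\mathcal P|/2}\|\mathsf A\|_{\mathcal P}$. The sum is over partitions of the $q$ tensor indices. The norm $\|\mathsf A\|_{\mathcal P}$ is the largest pairing of $\mathsf A$ with a product of tensors of unit Frobenius norm, one for each block. We bound these norms as follows.

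- Each is at most $\|\mathsf A\|_F\lesssim_L(s^{-q}\mathbb E|\phi^\top K\phi'|^q)^{1/2}\lesssim s^{-q/4}$.
- For the partition into singletons, Assumption 1 gives $O_L(s^{-q/2})$.
- For $q=4$ and three blocks, Hölder's inequality gives $O_L(\sqrt{s_*}/s^2)=O_L(s^{-3/2})$.

For $p\le s$, it follows that
$$\|I_4\|_{L_p}\lesssim_Lp/s,\qquad\|I_3\|_{L_p}\lesssim_Lps^{-3/4},\qquad\|I_2\|_{L_p}+\|I_1\|_{L_p}\lesssim_L\sqrt{p/s}.$$
Before centering, each $\langle h_l,h'_{l'}\rangle$ has the form $s^{-(4-q)/4}I_q$ with $2\le q\le4$. Centering subtracts a product of two independent terms of the form $I_2$ or $s^{-1/4}I_1$. All these terms are $O_L(p/s)$ in $L_p$. ∎

**Lemma E.3.** Suppose $Y=\sqrt s(\hat F-\mathbb E_\mu\hat F)$ satisfies $\mathbb E_\mu Y^2\lesssim1$, and the bias of $\hat F$ on $\mathcal N_\rho$ is at most $\delta/\sqrt s$. For $t>0$ sufficiently small in terms of $L$, $\rho$ and the fixed constants,
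$$\mathbb E_\mu[YU_j]=(-1)^{j-1}(V_j-V_{j-1})+O\big(L^{-1}+s^{-1/2}+\delta t^{-j}\big)+O_L(t).$$

*Proof.* Let $G^L=s^{j/2}\mathbb E_\xi[h_1\otimes\cdots\otimes h_j]$, and define $U^L$ from it as $U_j$ was defined from $G_j$. Without truncation, $G^L$ would equal $G_j$.

Gaussian interpolation shows that, for centered jointly Gaussian scalars $\zeta$ and $\zeta'$,
$$\mathbb E\,\sigma(\zeta)\sigma(\zeta')=(1-e)\,\mathbb E\,\zeta\zeta',\qquad0\le e\le\min\{1,(\mathbb E\zeta^2+\mathbb E\zeta'^2)/L^2\}.$$
The relevant variances are $\phi^\top K\phi/s$, which have bounded moments because $d_1\le Ds$. Also $\|f-\sigma(f)\|_{L_p}\lesssim1/L$, and likewise for $g$. By Hölder's inequality, and because centering is an $L_2$ projection,
$$\|G^L-G_j\|\lesssim1/L,\qquad\|U^L-U_j\|\lesssim1/L.\tag{18}$$

For small $t$, the law $\mu_h=(1+th)\mu$ lies in $\mathcal N_\rho$. Put $\bar\epsilon=\prod_l\epsilon_l$ and
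$$\mathcal L=\mathbb E_h\Big[\bar\epsilon\prod_{i=1}^s\big(1+th(\phi_i)\big)\Big].$$
The terms of different degrees in $t$ are orthogonal in $L_2(\mu^{\otimes s})$. Those of degree below $j$ vanish on averaging the signs. The term of degree $j$ is $t^jU^L$. By Lemma E.2, the term of degree $p>j$ has squared norm at most
$$t^{2p}\binom sp\,\mathbb E|\langle h,h'\rangle|^p\le\big(O_L(t^2)\big)^p.$$
Thus $\|\mathcal L-t^jU^L\|\lesssim_Lt^{j+1}$. Since $\mathbb E_\mu\mathcal L=0$, the bias assumption gives
$$t^j\,\mathbb E_\mu[YU^L]=\sqrt s\,\mathbb E_h[\bar\epsilon F(\mu_h)]+O(\delta)+O_L(t^{j+1}).\tag{19}$$

Let $Z_l=\int h_l\,\phi\phi^\top d\mu$ and $Z=\sum_l\epsilon_lZ_l$. The ridge normal equations give
$$F(\mu_h)-F(\mu)=tf^\top Z(I+tKZ)^{-1}g.\tag{20}$$
Expand this as a Neumann series. A monomial survives averaging against $\bar\epsilon$ only if it contains every $Z_l$. Since $\|Z_l\|\le8L^2\lambda_l$, the terms of degree $p$ total at most $s^{-1/2}(8jL^2t)^p$ in absolute value.

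The term of degree $j$ is a sum over permutations $\pi$ of the arguments, and equals
$$\frac{(-1)^{j-1}t^j}{\sqrt s}\sum_\pi\langle G_j,G^L\circ\pi\rangle=\frac{(-1)^{j-1}t^j}{\sqrt s}\big(1+O(1/s)\big)\,\mathbb E_\mu[U_jU^L].$$
Substitute in (19), divide by $t^j$, and use (18) and Lemma E.1. ∎

### Proof of Theorem 4.1

We may assume $\mathbb E_\mu Y^2\le V_k\lesssim1$, since otherwise there is nothing to prove. Put $U=\sum_{j\le k}(-1)^{j-1}U_j$. Choose $L$ large, then $t$ small, then $\delta$ small and $s_0$ large. Lemmas E.1 and E.3 give
$$0\le\mathbb E_\mu(Y-U)^2\le\mathbb E_\mu Y^2-V_k+\varepsilon.\tag{21}$$
This is the claimed bound. ∎

### Proof of Corollary 4.2

*Part 1.* For $\mu'\in\mathcal N_\rho$, we have $H'\succeq(1-\rho)H$. Monotonicity of the squared kernel gives
$$s_*(\mu')\le(1+\rho)(1-\rho)^{-2}s_*(\mu).$$
The moment constants change by bounded factors. With $Z=\int\phi\phi^\top d(\mu'-\mu)$, the new functions are $(I+KZ)^{-1}f$ and $(I+KZ)^{-1}g$, and $\|Z\|\le\rho$. For small fixed $\rho$, Theorem 3.1 therefore holds uniformly on $\mathcal N_\rho$. So $v^\top\hat x$ has negligible bias.

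Since $V-V_k\lesssim(1+\eta)^{-k}$ with a constant independent of $k$, Theorems 3.2 and 4.1 give optimality of the variance.

Inequality (21) holds whenever $\mathbb EY^2\lesssim1$ and the bias condition holds. Applied to $v^\top\hat x$, it shows that $\sqrt s\,v^\top(\hat x-x^*)-U$ tends to zero in $L_2$, as first $s\to\infty$ and then $k\to\infty$. Along any subsequence on which the $V_j$ converge, Lemma E.1 and the method of moments show that $U$ converges to a centered Gaussian with variance $\lim V_k$. Asymptotic normality follows.

*Part 2.* Let $\varphi$ be a unit eigenfunction of $\mathcal K$ with eigenvalue $s_*/s\ge1$. Let $Y$ be the compression of $\int\varphi\,\phi\phi^\top d\mu$ to the range of $K$. Then
$$s_*=\operatorname{tr}(KYKY)\le\|Y\|^2d_2\le\|Y\|^2s_*.$$
Hence some unit $f$ in the range of $K$ satisfies $|\langle f^2,\varphi\rangle|\ge1$.

Write $f=z^\top H^{-1}v$, and take the response $y=z^\top v/\gamma$. Then $g=f$. Since $\mathcal K$ is positive semidefinite, $\langle f^2,\mathcal K^jf^2\rangle\ge1$ for every $j$. Thus $V_k\ge2(k-1)$ for every $k$, and Theorem 4.1 completes the proof. ∎
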